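\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithmic,algorithm}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\TV}{\operatorname{TV}}

\begin{document}
\title{Twice the Edge Expansion: A Sharp Worst-Case Threshold for Sublinear Regret in Byzantine-Resilient Online Resource Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks when Byzantine attacks force linear dynamic regret in decentralized online resource allocation. Costs are convex and Lipschitz, allocations lie within distance $r$ of the average demand, the optimal allocations have sublinear path length, and messages are unsigned. At least half of the agents are benign, and their subgraph has edge expansion at least $h$. They have at most $b$ Byzantine neighbors each, and at most $\sigma\le b$ on average. Ignoring the resource constraint gives sublinear regret with a violation of at most $r$ per period. For $b\ge2h$ and every $\sigma>0$, we construct networks on which no algorithm with sublinear regret guarantees less, even if it knows the graph. For $b<2h$, the least violation per period compatible with sublinear regret, in the worst case over graphs, is $r\min\{1,\sigma/(2h-b)\}$ up to absolute constants. The algorithm attaining this order knows the graph and takes exponential time. A second algorithm exchanges one dual variable per period and does not know the topology. It works for all $b<2h$, and its violation has the optimal order when the dimension is fixed and $b/h$ is bounded away from $2$.
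\end{abstract}

\section{Introduction}
In decentralized online resource allocation, the agents of a network share a time-varying demand and try to keep the sum of their time-varying costs small. Economic dispatch in a power grid is the standard example. The agents coordinate by exchanging dual variables, which act as prices, and Byzantine agents can falsify these messages.

For the offline problem, the work of \cite{turan} combines robust estimation at a server with a safety margin in the constraint, and the work of \cite{dual} aggregates the dual variables robustly over a graph. Wang, Ling, Wai and Tian \cite{source} treat the online problem. Their analysis needs the aggregate to have norm no larger than the largest benign input (their Property 2), which they enforce by adaptive clipping \cite{arc}. It also needs a contraction constant of order at most $1/H$, where $H$ is the number of benign agents. The resulting bounds on dynamic regret and accumulative constraint violation are both linear in the horizon $T$. They argue that this is unavoidable, by analogy with consensus optimization, for which lower bounds are known \cite{dong,bucket}.

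Regret, however, is one-sided. An agent that uses the price zero minimizes its own cost, so it harms only the constraint. The danger for regret is a price that is too large. This suggests a network-wide version of Property 2: most benign agents should share a price, and \emph{no} benign agent should use a larger one.

This requirement lies between two well-studied ones. Robust gossip \cite{clipped,gaucher} asks all benign agents to approach a common value. The work of \cite{gaucher} shows that progress toward the benign average cannot be guaranteed with $b\ge\mu/2$ Byzantine neighbors per agent, where $\mu$ is the algebraic connectivity of the benign subgraph. Almost-everywhere agreement \cite{dppu,upfal,adp,bafna} needs no bound on the number of Byzantine neighbors, but promises nothing to a small set of benign agents. We show that the intermediate requirement leads to a threshold of its own.

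Let $h$ be a lower bound on the edge expansion of the benign subgraph. Let $b$ and $\sigma$ bound the largest and the average number of Byzantine neighbors, and let $r$ bound the distance between allocations and the average demand. Denote by $v^*$ the least violation per period that is compatible with sublinear regret on every graph. Under the assumptions listed in the abstract, the contributions are as follows.

\noindent\textbf{C1)} For $b\ge2h$, we prove that $v^*=r$ for every $\sigma>0$. Ignoring the constraint already achieves this rate. The lower bound covers all algorithms, and uses a number of Byzantine agents that stays bounded as the network grows.

\noindent\textbf{C2)} For $b<2h$, we give a primal-dual algorithm with sublinear regret and a violation per period at most proportional to $\sigma$. It exchanges one dual variable per period, as in \cite{source}. The attraction between neighbors grows slowly with their disagreement, and each agent shrinks its price according to its $b$ largest disagreements.

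\noindent\textbf{C3)} For $b<2h$, we prove that $v^*=\Theta(r\min\{1,\sigma/(2h-b)\})$ with absolute constants, in every dimension. The upper bound uses the graph and exponential computation and communication.

Several of our tools are borrowed. Attraction through signs comes from total variation methods \cite{benameur,peng}. The analysis of the primal step follows \cite{zinkevich}, and the use of the new primal iterate in the dual step follows \cite{yuneely}. Running an algorithm on a double cover is the method of \cite{flm}. Flooding along all paths and testing candidate fault sets come from \cite{dolev,upfal}, and counting attack edges comes from \cite{sybil}. To our knowledge, the threshold, the network of Section \ref{sec3}, the multi-scale dual update and the counting argument of Lemma \ref{peel} are new.

\noindent\textbf{Paper Organization:} Section \ref{sec2} states the problem. Section \ref{sec3} builds the hard network, and Section \ref{sec4} develops the algorithms. Section \ref{sec5} gives the theorems, and Section \ref{sec6} concludes. All proofs are in the appendices.

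\noindent\textbf{Notations:} The norm $\|\cdot\|$ is Euclidean. We set $\sgn(y)=y/\|y\|$ and $\sgn(0)=0$. For disjoint sets of agents, $e(S,S')$ counts the edges between them. The Euclidean projection onto $\Omega$ is $\operatorname{Proj}_\Omega$.

\section{PROBLEM STATEMENT}\label{sec2}
A set $\cM$ of $M$ agents communicates over an undirected graph $\mathcal G$, in which agent $i$ has the neighbor set $\mathcal N_i$. The benign agents form an unknown set $\cH$ of size $H$, and $\cE$ is the set of edges between them. In period $t$, benign agent $i$ chooses $P_i^t\in\Omega_i\subset\mathbb R^d$. It then observes its cost function $C_i^t$ and the average demand $D^t$, and exchanges messages with its neighbors. All points of $\Omega_i$ are within distance $r$ of $D^t$.

Let $(P_i^{t*})_{i\in\cH}$ minimize $\sum_{i\in\cH}C_i^t(P_i)$ subject to $P_i\in\Omega_i$ and $\sum_{i\in\cH}(P_i-D^t)=0$. The dynamic regret and the accumulative constraint violation are those of \cite{source}:
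\begin{equation*}
R^T=\sum_{t=1}^T\sum_{i\in\cH}\big(C_i^t(P_i^t)-C_i^t(P_i^{t*})\big),\qquad
V^T=\Big\|\frac1H\sum_{t=1}^T\sum_{i\in\cH}(P_i^t-D^t)\Big\|.
\end{equation*}
The regret is signed, and $V^T\le rT$ always holds.

The Byzantine agents collude and may send different messages to different neighbors. An agent knows which neighbor sent each message, but there are no signatures or shared secrets. A missing or malformed message is read as zero. Fix an integer $b\ge1$ and real numbers $h>0$ and $\sigma\in(0,b]$, all known to the agents.

\begin{definition}\label{adm}
A set $\cH\subseteq\cM$ is \emph{admissible} if $H\ge M/2$ and the following conditions hold, where $b_i:=|\mathcal N_i\setminus\cH|$.
\begin{enumerate}
\item $b_i\le b$ for all $i\in\cH$, and $\sum_{i\in\cH}b_i\le\sigma H$.
\item $e(S,\cH\setminus S)\ge h|S|$ for all $S\subseteq\cH$ with $|S|\le H/2$.
\end{enumerate}
\end{definition}

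We require the benign set to be admissible. A small $\sigma$ describes an attack that touches only a small part of the network.

\section{A NETWORK VULNERABLE TO BYZANTINE ATTACKS}\label{sec3}
\subsection{Network Construction}
Suppose that $\eta:=b/h>1$. Take an integer $\ell\ge0$ such that
\begin{equation}\label{depth}
\sum_{s=0}^{\ell}\eta^{-s}<\eta .
\end{equation}
Then take a rational $\zeta\in(1,\eta)$ close to $\eta$, and a large integer $q>\zeta$, such that
\begin{equation}\label{slack}
\sum_{s=0}^{\ell}\zeta^{-s}<\eta,\qquad \frac{\zeta}{1-\zeta/q}<\eta .
\end{equation}
Let $N$ be a large integer for which all the sizes below are integers.

\noindent\textbf{Cliques.} At each node of depth $s$ in the complete $q$-ary tree of depth $\ell$, place a clique of $n_s=\zeta^{s+1}q^{-s}N$ agents. The union $\cU$ of these cliques has size $N\sum_{s=0}^{\ell}\zeta^{s+1}$. Add one more clique $\cZ$, with $|\cZ|\ge\eta N$.

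\noindent\textbf{Links.} A \emph{link of width $n$} between two cliques consists of $b$ new agents, called relays. We select $n$ agents in each of the two cliques and join every relay to all $2n$ of them. The network has the following links.
\begin{itemize}
\item The \emph{top link}, of width $N$, joins $\cZ$ to the root clique.
\item Each clique of depth $s<\ell$ is joined to each of its children by a link of width $n_s/q$. These $q$ links use disjoint parts of the parent.
\item Each leaf clique is joined to $\cZ$ by a link of width $n_\ell$.
\end{itemize}
Thus a clique of depth $s$ has one upward link of width $n_s/\zeta$, and downward links of total width $n_s$.

\subsection{Attack Scenarios}
A link is \emph{cut} if its relays are Byzantine. No other agent is ever Byzantine. Let $\cH_0$ be the benign set when only the top link is cut. For a root-to-leaf path $\pi$, let $\cL_\pi$ consist of the cliques on $\pi$ and the relays between them. Let $\cH_\pi$ be the benign set when we cut every downward link that leaves $\cL_\pi$.

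When the benign set is $\cH_0$, the top relays can pretend to the root clique that the rest of the network has zero costs. The agents of $\cL_\pi$ then cannot exclude that the benign set is $\cH_\pi$ and that the correct price is zero. Sublinear regret obliges them to minimize their own costs. This happens on all paths at once, so $b$ Byzantine agents mislead all of $\cU$. The size of $\cU$ is limited only by \eqref{depth}, which allows every depth exactly when $b\ge2h$.

\section{BYZANTINE-RESILIENT ALGORITHMS WITH SUBLINEAR REGRET}\label{sec4}
Assume now that $b<2h$. Both algorithms start from arbitrary $P_i^1\in\Omega_i$ and from $\lambda_i^1=0$. They have step sizes $\alpha,\beta>0$ and use the primal update
\begin{equation}\label{primal}
P_i^{t+1}=\operatorname{Proj}_{\Omega_i}\big(P_i^t-\alpha(\nabla C_i^t(P_i^t)+\lambda_i^t)\big),\qquad x_i^t=P_i^{t+1}-D^t .
\end{equation}

\subsection{Multi-Scale Dual Update}
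We describe the dual update for $d=1$. For $d>1$, it is applied to each coordinate separately. Set
\begin{equation*}
L=\max\Big\{4,\Big\lceil\frac{4h}{2h-b}\Big\rceil\Big\},\quad c=\frac{2rL}{h},\quad \Gamma=r+c(3M+\sigma),\quad
K_l=\frac{\beta\Gamma^2}{c\sigma}\Big(1+\frac M\sigma\Big)^{l-1}\quad(1\le l\le L).
\end{equation*}
Let $\check\lambda_{ij}^t$ be the value that agent $i$ receives from neighbor $j$. Agent $i$ grades its disagreement with $j$ by
\begin{equation*}
w_{ij}^t=\frac1L\big|\{l:|\lambda_i^t-\check\lambda_{ij}^t|>K_l\}\big|\in[0,1].
\end{equation*}
Let $a_i^t$ be the sum of its $b$ largest grades, or of all its grades if it has fewer than $b$ neighbors. The update is $\lambda_i^{t+1}=\lambda_i^t+\beta u_i^t$, where
\begin{equation}\label{dualstep}
u_i^t=x_i^t-c\sum_{j\in\mathcal N_i}(1+w_{ij}^t)\sgn(\lambda_i^t-\check\lambda_{ij}^t)-c(\sigma+a_i^t)\sgn(\lambda_i^t).
\end{equation}

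\begin{algorithm}[H]
\caption{Multi-scale primal-dual algorithm, at benign agent $i$}\label{alg1}
\begin{algorithmic}
\FOR{$t=1$ to $T$}
\STATE Play $P_i^t$, and obtain $P_i^{t+1}$ and $x_i^t$ from \eqref{primal}.
\STATE Send $\lambda_i^t$ to all neighbors, and collect their values $\check\lambda_{ij}^t$.
\STATE Set $\lambda_i^{t+1}=\lambda_i^t+\beta u_i^t$, with $u_i^t$ from \eqref{dualstep}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
A distant benign neighbor attracts with strength $2c$. The term $a_i^t$ reduces the net outward pull of each Byzantine neighbor to at most $c$. This is why $2h>b$ suffices for the regret. The difficulty is that disagreements between benign agents also trigger shrinkage, which could spread through the network. The slow growth of the grades prevents this.
\end{remark}

\subsection{Dual Update with Known Topology}
Put $\varepsilon=\sigma/(2h-b)$ and $\nu=7\varepsilon$, and suppose that $\varepsilon\le1/100$. Time is divided into blocks of $M$ periods. Allocations are constant within a block. The update \eqref{primal} is applied once per block, to the averages of the costs and of the demands over that block. The last allocation is kept during any leftover periods.

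During a block, each agent \emph{floods} a vector, which means that a labeled copy is forwarded along every simple path. A copy that visits only benign agents arrives unchanged. A \emph{candidate} of agent $i$ is a pair $(\cH',\cK)$ with the following properties.
\begin{itemize}
\item The set $\cH'$ is admissible and contains $i$.
\item For each $j\in\cH'$, all simple paths from $j$ to $i$ inside $\cH'$ delivered the same vector $y_j'$. Here $y'_i$ is the agent's own vector.
\item The set $\cK\subseteq\cH'$ satisfies $|\cH'\setminus\cK|\le\varepsilon M$, and $\{y_j'\}_{j\in\cK}$ has diameter at most $6\beta r$.
\end{itemize}
The \emph{value} of the candidate is the mean of $y_j'$ over $\cK$. The analysis shows that a candidate always exists.

\begin{algorithm}[H]
\caption{Smallest plausible price algorithm, at benign agent $i$}\label{alg2}
\begin{algorithmic}
\FOR{blocks $s=1,2,\dots$}
\STATE At the end of block $s$, obtain $P_i^{s+1}$ and $x_i^s$ from \eqref{primal}.
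\STATE During block $s+1$, flood $y_i^s=\lambda_i^s+\beta\big(x_i^s-13\nu r\sgn(\lambda_i^s)\big)$.
\STATE Let $\lambda_i^{s+1}$ be a candidate value of smallest norm.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{THEORETICAL ANALYSIS}\label{sec5}
We fix $d$, constants $r,\varphi,\Pi>0$ and an exponent $\gamma\in[0,1)$. The assumptions on the costs and the demands are of the same kind as in \cite{source}.

\begin{assumption}\label{a1}
For every benign $i$ and every $t$, the set $\Omega_i$ is compact and convex, and $C_i^t$ is convex and differentiable. For all $P\in\Omega_i$, we have $\|\nabla C_i^t(P)\|\le\varphi$ and $\|P-D^t\|\le r$.
\end{assumption}

\begin{assumption}\label{a2}
The problems defining $P_i^{t*}$ are feasible, and $\sum_{t=2}^T\sum_{i\in\cH}\|P_i^{t*}-P_i^{(t-1)*}\|\le\Pi T^\gamma$.
\end{assumption}

Call $v$ \emph{achievable} if every graph has an algorithm with $\mathbb E R^T\le o(T)$ and $\mathbb E V^T\le vT+o(T)$. These bounds must hold uniformly over admissible benign sets, instances satisfying Assumptions \ref{a1}--\ref{a2}, and attacks. The algorithm may be randomized and may know the graph, $T$ and all the constants. Let $v^*=v^*(b,h,\sigma)$ be the infimum of the achievable $v$. Running \eqref{primal} with $\lambda_i^t=0$ and $\alpha=T^{(\gamma-1)/2}$ shows that $v^*\le r$, by Lemma \ref{ogd}.

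\subsection{At and Above the Threshold}
Call an instance \emph{static} if all $\Omega_i$ equal $[-r,r]$, the demand is $D^t=0$, and the costs are linear and time-invariant, with slopes in $[-\varphi,\varphi]$. For $d>1$, the interval is placed on a coordinate axis.

\begin{theorem}\label{t1}
Suppose that $b\ge2h$ and $\sigma\in(0,b]$. There are constants $B_0,C_0$, depending only on $(b,h,\sigma)$, and arbitrarily large graphs with the following property. Consider all static instances and attacks with an admissible benign set and at most $B_0$ Byzantine agents. Suppose that an algorithm has $\mathbb ER^T\le\bar R$ on all of them, where $\bar R\ge0$. Then, for every $\xi\in(0,1)$, one of them has
\begin{equation*}
\mathbb EV^T\ge(1-\xi)rT-\frac{C_0\bar R}{\xi\varphi M}.
\end{equation*}
In particular, $v^*=r$.
\end{theorem}

\begin{remark}
On these graphs, improving the trivial violation $rT$ by any constant factor costs regret $\Omega(\varphi rMT)$, however small the fixed $\sigma$ is. In this regime, Theorem \ref{t1} confirms the belief of \cite{source} that linear regret is unavoidable. It is a worst-case statement, and it uses relays of large degree. Particular graphs can be easier.
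\end{remark}

The next result shows that the obstruction comes from the demand for sublinear regret.

\begin{proposition}\label{p1}
Suppose that $d=1$, that $\cH$ is admissible and that Assumptions \ref{a1}--\ref{a2} hold. For every $b$, there is an algorithm with
\begin{equation*}
R^T\le\frac{2\varphi r\sigma}{h}HT+O(T^{\frac{1+\gamma}2}),\qquad V^T\le\frac{r\sigma}{h}T+O(T^{\frac{1+\gamma}2}).
\end{equation*}
\end{proposition}

\subsection{Below the Threshold}
In all the upper bounds, $O(\cdot)$ hides constants that depend on $M$ and on the fixed parameters, but not on $T$, the instance or the attack.

\begin{theorem}\label{t2}
Suppose that $b<2h$, that $\cH$ is admissible and that Assumptions \ref{a1}--\ref{a2} hold. With $\alpha=\beta=T^{(\gamma-1)/2}$, Algorithm \ref{alg1} satisfies, under every attack,
\begin{equation*}
R^T\le O(T^{\frac{1+\gamma}2}),\qquad V^T\le3\sqrt d\,L^6\,\frac{r\sigma}{h}\,T+O(T^{\frac{3-\gamma}4}).
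\end{equation*}
\end{theorem}

\begin{remark}
Compared with \cite[Theorem 2]{source}, the linear term of the regret is gone, and the tolerance condition does not involve the size of the network. A graph with algebraic connectivity $\mu$ has edge expansion at least $\mu/2$. Hence Theorem \ref{t2} covers $b<\mu$, beyond the limit $b<\mu/2$ for robust gossip \cite{gaucher}. There is no contradiction, since Algorithm \ref{alg1} does not bring all benign agents to agreement. The constants are not optimized, and the hidden ones contain the factor $(1+M/\sigma)^{L-1}$.
\end{remark}

\begin{theorem}\label{t3}
Suppose that $b<2h$ and $\sigma\in(0,b]$, and let $\varepsilon=\sigma/(2h-b)$. In every dimension,
\begin{equation*}
r\min\{1,\varepsilon/16\}\le v^*\le r\min\{1,182\,\varepsilon\}.
\end{equation*}
More precisely, suppose that $\varepsilon\le1/100$. Under the hypotheses and step sizes of Theorem \ref{t2}, Algorithm \ref{alg2} satisfies $R^T\le O(T^{\frac{1+\gamma}2})$ and $V^T\le182\,\varepsilon rT+O(T^{\frac{3-\gamma}4})$.
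\end{theorem}

\section{CONCLUSIONS AND FUTURE WORK}\label{sec6}
As $\sigma$ tends to zero, the least worst-case violation per period compatible with sublinear regret tends to zero if $b<2h$, and stays at its trivial value if $b\ge2h$. Below the threshold, we have determined it up to absolute constants. It remains open whether an efficient algorithm can attain the factor $1/(2h-b)$ without any dependence on the dimension. The results are asymptotic in $T$, and we have not evaluated the algorithms numerically.

\appendices
\section{Proof of Theorem \ref{t1}}
\begin{IEEEproof}
Since $\eta\ge2$, every $\ell$ satisfies \eqref{depth}. Take $\ell+1\ge2b\eta/\sigma$ and $|\cZ|=\lceil\eta N\rceil$. Then $|\cU|\ge(\ell+1)N\ge2b\eta N/\sigma\ge2\eta N$, so Lemma \ref{admissible} applies. The total number $B_0$ of relays does not depend on $N$. Hence $|\cU|\ge M/2$ for large $N$. Lemma \ref{cover} and $|\cH_0|\ge M/2$ give the stated inequality with $C_0=2(1+q^\ell)$. If $\bar R=o(T)$, we let $T\to\infty$ and then $\xi\to0$ to obtain $v^*\ge r$.
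\end{IEEEproof}

\noindent\textbf{Supporting Lemmas for Theorem \ref{t1}}

\begin{lemma}\label{admissible}
In the network of Section \ref{sec3}, suppose that $\sigma(|\cU|+|\cZ|)\ge2b\eta N$. For large $N$, the set $\cH_0$ and all the sets $\cH_\pi$ are admissible.
\end{lemma}
\begin{IEEEproof}
In this proof, $O(\cdot)$ refers to $N\to\infty$. There are $O(1)$ relays, so most agents are benign. In each scenario, a benign agent is adjacent to the relays of at most one cut link, which gives $b_i\le b$. The cut links have total width at most $\sum_sn_s$, which is less than $\eta N$ by \eqref{slack}. Hence $\sum_ib_i\le2b\eta N\le\sigma H$.

To check the expansion, let $S$ be a set of at most $H/2$ benign agents. Give each agent of $S$ the supply $1$, and each other benign agent the supply $-|S|/(H-|S|)$. The supplies lie in $[-1,1]$ and sum to zero. We route them inside the benign subgraph with a flow of absolute value at most $1/h$ on each edge. A net amount $|S|$ then leaves $S$, which proves that $e(S,\cH\setminus S)\ge h|S|$.

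\noindent\textbf{Flow between cliques for $\cH_0$:} Each tree clique forwards its own total supply, and all that it receives, through its downward links. The amount is split evenly among the links and among their edges. Each relay forwards what it receives, and its own supply, evenly in the same direction. All cliques of depth $s$ receive equal shares from their parents. By induction, each of them forwards an amount of absolute value at most $n_s\sum_{j=0}^s\zeta^{-j}+O(1)$. This is spread over $bn_s$ edges on each side of the relays. By \eqref{slack}, the flow on each edge is below $\eta/b=1/h$ for large $N$.

\noindent\textbf{Flow between cliques for $\cH_\pi$:} The cliques off $\pi$ act as before. Their downward links are not cut, and the same bound applies. The cliques on $\pi$ forward everything upward, and the root forwards to $\cZ$ through the top link. The amount leaving depth $s$ has absolute value at most $n_s/(1-\zeta/q)+O(1)$. It is spread over $bn_s/\zeta$ edges on each side of the relays. By \eqref{slack}, the flow on each edge is again below $1/h$.

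\noindent\textbf{Flow inside cliques:} The remaining imbalances $\delta_i$ sum to zero in every tree clique, and therefore also in $\cZ$. Each agent in a clique has $O(1)$ neighbors outside it, so $\delta_i=O(1)$. In a clique of size $n$, sending $(\delta_i-\delta_j)/n$ from $i$ to $j$ removes all the imbalances. This flow is $O(1/N)$ on each edge.
\end{IEEEproof}

\begin{lemma}\label{cover}
In the network of Section \ref{sec3}, let $N$ be large. Suppose that an algorithm has $\mathbb ER^T\le\bar R$, with $\bar R\ge0$, for all static instances and attacks with benign set $\cH_0$ or $\cH_\pi$. For each $\xi\in(0,1)$, there are a static instance and an attack with benign set $\cH_0$ such that
\begin{equation*}
\mathbb EV^T\ge(1-\xi)\,rT\min\Big\{1,\frac{2|\cU|}{|\cH_0|}\Big\}-\Big(1+\frac{q^\ell}{\xi}\Big)\frac{\bar R}{\varphi|\cH_0|}.
\end{equation*}
\end{lemma}
\begin{IEEEproof}
Take two copies of the graph. In the first copy, the cost is $-\xi\varphi P$ for agents in $\cU$ and $-\varphi P$ for all other agents. In the second copy, all costs are zero. Cross the edges between the top relays and the root clique, so that they join the top relays of each copy to the root clique of the other. Every agent still has exactly one copy of each of its neighbors. We can therefore run the algorithm on this double cover, with each agent running the program of its own identity.

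This run contains the following scenarios.
\begin{itemize}
\item Scenario $0$ consists of $\cH_0$ in the first copy.
\item Scenario $\pi$ consists of $\cL_\pi$ in the first copy and $\cH_\pi\setminus\cL_\pi$ in the second.
\end{itemize}
No edge inside $\cH_0$ is crossed. The crossed edges inside $\cH_\pi$ are exactly those between $\cL_\pi$ and $\cH_\pi\setminus\cL_\pi$. So, in each scenario, the chosen agents induce a copy of the benign subgraph, and all their other neighbors are copies of Byzantine agents. The Byzantine agents can simulate the rest of the cover. Under this attack, the benign agents behave, in distribution, as the chosen agents do in the cover.

For a set $S$ in the first copy, put $Y(S)=\mathbb E\sum_t\sum_{i\in S}P_i^t$. By \eqref{slack}, $|\cL_\pi|\le\eta N\le|\cZ|$ for large $N$. In scenario $\pi$, it is therefore optimal to give $r$ to all of $\cL_\pi$ and to let $\cZ$ compensate at no cost. Every agent of $\cL_\pi$ contributes a nonnegative regret, so $\xi\varphi\sum_{i\in\cL_\pi\cap\cU}(rT-Y(\{i\}))\le\bar R$. The $q^\ell$ paths cover $\cU$, and hence
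\begin{equation}\label{forced}
Y(\cU)\ge rT|\cU|-\frac{q^\ell\bar R}{\xi\varphi}.
\end{equation}

In scenario $0$, let $m=\min\{|\cU|,|\cH_0\setminus\cU|\}$. It is feasible to give the total $-rm$ to $\cU$ and the total $rm$ to the others, at the cost $-(1-\xi)\varphi rm$ per period. The regret bound yields
\begin{equation*}
-\xi\varphi Y(\cU)-\varphi Y(\cH_0\setminus\cU)+(1-\xi)\varphi rmT\le\bar R .
\end{equation*}
Thus $Y(\cH_0)\ge(1-\xi)(rmT+Y(\cU))-\bar R/\varphi$. We conclude by using \eqref{forced}, the identity $m+|\cU|=\min\{2|\cU|,|\cH_0|\}$, and $\mathbb EV^T\ge Y(\cH_0)/|\cH_0|$.
\end{IEEEproof}

\section{Proof of Theorem \ref{t2}}
From now on, sums over $i$ range over $\cH$ unless stated otherwise. We write $x_i^{t*}=P_i^{t*}-D^t$, so that $\sum_ix_i^{t*}=0$ and $\|x_i^{t*}\|,\|x_i^t\|\le r$. For $g\in\mathbb R^{\cH}$, let $\TV(g)=\sum_{\{i,j\}\in\cE}|g_i-g_j|$.

\begin{IEEEproof}
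We first treat a single coordinate, and omit $t$ when it is fixed. Note that $|u_i|\le\Gamma$.

\noindent\textbf{Step 1 (Regret).} Let $m$ be a median of the benign $\lambda_i$, and put $\Delta=\sum_i|\lambda_i-m|$. By \eqref{dualstep},
\begin{equation*}
\sum_i\lambda_iu_i=\sum_i\lambda_ix_i+A_1+A_2,
\end{equation*}
where $A_1$ collects the edges between benign agents, and $A_2$ collects the Byzantine neighbors and the shrinkage.

\noindent\textbf{Bounding $A_1$:} The grades on $\cE$ are symmetric, and $w_{ij}=1$ when $|\lambda_i-\lambda_j|>K_L$. By Lemma \ref{cheeger},
\begin{equation*}
A_1=-c\sum_{\{i,j\}\in\cE}(1+w_{ij})|\lambda_i-\lambda_j|\le-2ch\Delta+cK_L|\cE| .
\end{equation*}

\noindent\textbf{Bounding $A_2$:} Agent $i$ has $b_i\le b$ Byzantine neighbors, so their grades sum to at most $a_i$. Using $\sum_i(b_i-\sigma)\le0$ and $|b_i-\sigma|\le b$, we get
\begin{equation*}
A_2\le c\sum_i|\lambda_i|(b_i-\sigma)\le c\sum_i(|\lambda_i|-|m|)(b_i-\sigma)\le cb\Delta .
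\end{equation*}

Moreover, $\sum_i\lambda_ix_i^*=\sum_i(\lambda_i-m)x_i^*\le r\Delta$, and $c(2h-b)\ge r$. The terms containing $\Delta$ therefore have a nonpositive sum, and
\begin{equation*}
\sum_i\lambda_i^t(x_i^{t*}-x_i^t)\le-\sum_i\lambda_i^tu_i^t+cK_L|\cE|
\le\sum_i\frac{(\lambda_i^t)^2-(\lambda_i^{t+1})^2}{2\beta}+\frac{\beta\Gamma^2H}{2}+cK_L|\cE| .
\end{equation*}
We sum over the periods and the coordinates, and apply Lemma \ref{ogd}. Since $K_L=O(\beta)$, this gives
\begin{equation*}
R^T+\frac1{2\beta}\sum_i\|\lambda_i^{T+1}\|^2\le O(T^{\frac{1+\gamma}2}).
\end{equation*}
The regret bound follows. Since $R^T\ge-2r\varphi HT$, we also obtain
\begin{equation}\label{final}
\|\lambda_i^{T+1}\|/\beta=O(\sqrt{T/\beta})=O(T^{\frac{3-\gamma}4}).
\end{equation}

\noindent\textbf{Step 2 (A single scale).} Put $k=\sigma H$. Let $n_{il}$ count the neighbors $j$ with $|\lambda_i-\check\lambda_{ij}|>K_l$, and let $N_l=\sum_i\min\{b,n_{il}\}$. Since the $K_l$ increase,
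\begin{equation}\label{layers}
a_i=\frac1L\sum_{l=1}^L\min\{b,n_{il}\}.
\end{equation}

Fix $l$. Let $\psi$ be the convex function with $\psi(0)=0$ whose derivative at $y$ is $2y/K_l$ clipped to $[-1,1]$. Define $\Phi^t=\min_{m}\sum_i\psi(\lambda_i^t-m)$. At a minimizer $m$, put $g_i=\psi'(\lambda_i-m)$ and $G_l=\TV(g)$. Then $\sum_ig_i=0$, so Lemma \ref{cheeger} gives
\begin{equation}\label{halves}
\sum_i\max\{g_i,0\}=\sum_i\max\{-g_i,0\}\le G_l/h .
\end{equation}

We first show that
\begin{equation}\label{count}
N_l\le k+5G_l .
\end{equation}
Let $n'_{il}$ count only the benign neighbors among those counted by $n_{il}$. A minimum is at most any convex combination, so
\begin{equation*}
\min\{b,n_{il}\}\le b_i+b|g_i|+n'_{il}(1-|g_i|).
\end{equation*}
If $|g_i|<1$, every neighbor $j$ counted by $n_{il}'$ has $|g_j|=1$. Then $1-|g_i|\le|g_i-g_j|$, and this edge contributes nothing to the last term at $j$. So the last terms sum to at most $G_l$. The middle terms sum to at most $2bG_l/h\le4G_l$ by \eqref{halves}. This proves \eqref{count}.

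Since $\psi'$ is $(2/K_l)$-Lipschitz and $K_l\ge K_1$, we have
\begin{equation*}
\Phi^{t+1}\le\Phi^t+\beta\sum_ig_iu_i+\frac{\beta^2\Gamma^2H}{K_l}\le\Phi^t+\beta\Big(\sum_ig_iu_i+ck\Big).
\end{equation*}
As $\Phi^1=0$ and $\Phi^{T+1}\ge0$, the time average of $\sum_ig_iu_i+ck$ is nonnegative. Write $\sum_ig_iu_i=A_3+A_4+A_5$, following the three terms of \eqref{dualstep}.

\noindent\textbf{Bounding $A_3$:} By \eqref{halves}, $A_3=\sum_ig_ix_i\le2rG_l/h=cG_l/L$.

\noindent\textbf{Bounding $A_4$:} The Byzantine neighbors contribute at most $2ck$. Since $\psi'$ is nondecreasing, the edges in $\cE$ contribute $-c\sum_{\cE}(1+w_{ij})|g_i-g_j|$. If $w_{ij}<(l-1)/L$, then $l\ge2$ and $|\lambda_i-\lambda_j|\le K_{l-1}$, so $|g_i-g_j|\le2\sigma/M$. There are at most $HM/2$ such edges. Hence
\begin{equation*}
A_4\le-c\Big(1+\frac{l-1}L\Big)G_l+3ck .
\end{equation*}

\noindent\textbf{Bounding $A_5$:} Put $\omega_i=\max\{-g_i\sgn(\lambda_i),0\}\in[0,1]$. If $m\ge0$, then $\omega_i>0$ requires $g_i<0$. If $m<0$, it requires $g_i>0$. In either case, $\sum_i\omega_i\le G_l/h$ by \eqref{halves}. Splitting the sum \eqref{layers} after the $l$-th term gives
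\begin{equation*}
A_5\le c\sum_i\omega_i(\sigma+a_i)\le ck+\frac{clb}{Lh}G_l+\frac cL\sum_{l'>l}N_{l'} .
\end{equation*}

Let a bar denote the average over $t=1,\dots,T$. Combining these bounds yields
\begin{equation}\label{scale}
\frac1L\Big(L+l-2-\frac{lb}{h}\Big)\bar G_l\le5k+\frac1L\sum_{l'>l}\bar N_{l'} .
\end{equation}

\noindent\textbf{Step 3 (Induction over the scales).} For $0\le j\le L$, let $F_j=5k+\frac1L\sum_{l'>L-j}\bar N_{l'}$. Take $l=L-j\ge1$. Since $b/h\le2-4/L$ and $L\ge4$, the expression in parentheses in \eqref{scale} is at least
\begin{equation*}
j+2-4j/L\ge\max\{2,j-2\}.
\end{equation*}
By \eqref{count}, \eqref{scale} and $k\le F_j/5$,
\begin{equation*}
F_{j+1}=F_j+\frac{\bar N_{L-j}}L\le F_j\Big(1+\frac5{\max\{2,j-2\}}\Big)\Big(1+\frac1{5L}\Big).
\end{equation*}
Now $\prod_{i=2}^{L-3}(1+5/i)=\frac16\binom{L+2}5\le L^5/720$. Therefore
\begin{equation*}
F_L\le5k\cdot e^{1/5}\cdot(7/2)^4\cdot L^5/720\le\tfrac32L^5k .
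\end{equation*}

\noindent\textbf{Step 4 (Violation).} The edges in $\cE$ cancel in $\sum_iu_i$. By \eqref{layers}, it follows that $|\sum_i(x_i-u_i)|\le3ck+\frac cL\sum_lN_l$. In each coordinate, we obtain
\begin{equation*}
\frac1H\Big|\sum_t\sum_ix_i^t\Big|\le\frac{|\sum_i\lambda_i^{T+1}|}{\beta H}+\frac{cF_LT}{H},\qquad\frac{cF_L}H\le\frac{3L^6r\sigma}h .
\end{equation*}
Finally, $\sum_t(P_i^t-D^t)=\sum_tx_i^t+P_i^1-P_i^{T+1}$. Combining the $d$ coordinates and using \eqref{final} completes the proof.
\end{IEEEproof}

\noindent\textbf{Supporting Lemmas for Theorem \ref{t2}}

Both lemmas are standard, and we prove them for completeness.

\begin{lemma}\label{ogd}
Under Assumption \ref{a1}, let \eqref{primal} be run with arbitrary vectors $\lambda_i^t$. Let $z_i^t\in\Omega_i$ and $W=\sum_{t\ge2}\sum_i\|z_i^t-z_i^{t-1}\|$. Then
\begin{equation*}
\sum_{t,i}\big(C_i^t(P_i^t)-C_i^t(z_i^t)\big)\le\frac{2r(rH+W)}\alpha+\frac{\alpha\varphi^2HT}2+\sum_{t,i}\langle\lambda_i^t,z_i^t-P_i^{t+1}\rangle .
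\end{equation*}
\end{lemma}
\begin{IEEEproof}
Omit $i$, and let $g=\nabla C^t(P^t)$. The optimality condition of the projection gives
\begin{equation*}
2\alpha\langle g+\lambda^t,P^{t+1}-z^t\rangle\le\|z^t-P^t\|^2-\|z^t-P^{t+1}\|^2-\|P^{t+1}-P^t\|^2 .
\end{equation*}
By convexity, $C^t(P^t)-C^t(z^t)\le\langle g,P^t-z^t\rangle$. Also, $\langle g,P^t-P^{t+1}\rangle\le\alpha\varphi^2/2+\|P^{t+1}-P^t\|^2/(2\alpha)$. We add these inequalities and sum over $t$ and $i$. Since $\Omega_i$ has diameter at most $2r$, the sum telescopes with $\|z^1-P^1\|^2\le4r^2$ and $\|z^{t}-P^{t}\|^2-\|z^{t-1}-P^{t}\|^2\le4r\|z^t-z^{t-1}\|$.
\end{IEEEproof}

\begin{lemma}\label{cheeger}
Let $\cH$ be admissible, and let $m$ be a median of $g\in\mathbb R^{\cH}$. Then $h\sum_i|g_i-m|\le\TV(g)$. If $\sum_ig_i=0$, then also $h\sum_i\max\{g_i,0\}\le\TV(g)$.
\end{lemma}
\begin{IEEEproof}
Apply the expansion condition to $\{i:g_i>y\}$ for $y>m$ and to $\{i:g_i<y\}$ for $y<m$, and integrate over $y$. For the second claim, $\sum_i|g_i-m|$ is at least the sum of the positive parts of $g$ if $m\le0$. It is at least the sum of the negative parts if $m\ge0$. These two sums are equal.
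\end{IEEEproof}

\section{Proof of Theorem \ref{t3}}
\subsection{Lower Bound}
\begin{IEEEproof}
\textit{Case 1: $h<b<2h$.} Condition \eqref{depth} is equivalent to $\eta^{\ell+1}(2-\eta)<1$, which holds for $\ell=0$. Take the largest such $\ell$. Then $\eta^{\ell+2}\ge1/(2-\eta)$, so $\eta^{\ell+1}>1/(2(2-\eta))$. For $\zeta$ close enough to $\eta$,
\begin{equation*}
|\cU|/N\ge\zeta^{\ell+1}>\frac1{2(2-\eta)} .
\end{equation*}
Take $|\cZ|=\lceil2b\eta N/\sigma\rceil$, so that Lemma \ref{admissible} applies. For large $N$,
\begin{equation*}
\frac{|\cU|}{|\cH_0\setminus\cU|}\ge\frac{\sigma}{4b\eta(2-\eta)}=\frac{\varepsilon}{4\eta^2}\ge\frac\varepsilon{16}.
\end{equation*}
Since $2|\cU|/|\cH_0|\ge\min\{1,|\cU|/|\cH_0\setminus\cU|\}$, Lemma \ref{cover} gives $v^*\ge r\min\{1,\varepsilon/16\}$.

\textit{Case 2: $b\le h$.} Here a two-scenario argument of the usual kind \cite{bucket} suffices. Take a clique $\cZ$ of size $N$ and a clique $\cU$ of size $n=\lfloor\lfloor\sigma N\rfloor/h\rfloor\le N$. Join them by $\lfloor\sigma N\rfloor$ edges, spread as evenly as possible on both sides. Each agent of $\cZ$ has at most $\lceil\sigma\rceil\le b$ neighbors in $\cU$, so $\cZ$ is admissible for large $N$. The whole set $\cZ\cup\cU$ is also admissible. Indeed, the total supply of $\cU$ can be spread over the joining edges, of which there are at least $hn$. The flow is then completed inside the cliques as in Lemma \ref{admissible}.

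Consider the static instance with cost $-\varphi P/2$ on $\cZ$ and $-\varphi P$ on $\cU$. Let all agents follow the algorithm, and define $Y$ as in Lemma \ref{cover}. The agents of $\cU$ may be Byzantine, so sublinear regret requires $Y(\cZ)\ge-o(T)$. They may also be benign, and then the cost $-\varphi rn/2$ per period is feasible. This requires $Y(\cU)+Y(\cZ)/2\ge rnT/2-o(T)$. Together, these give $Y(\cZ\cup\cU)\ge rnT/2-o(T)$. Letting $N\to\infty$, we obtain
\begin{equation*}
v^*\ge\frac{r\sigma}{2(h+\sigma)}\ge\frac{r\sigma}{4h}\ge\frac{r\varepsilon}4 .
\end{equation*}
\end{IEEEproof}

\subsection{Upper Bound}
\begin{IEEEproof}
Since $v^*\le r$, we may assume that $\varepsilon\le1/100$. Then $13\nu\le1$. Let $\cU$ be the set given by Lemma \ref{peel}, and put $\cK_0=\cH\setminus\cU$. Define $m^1=0$, and let $m^{s+1}$ be the mean of $y_i^s$ over $\cK_0$.

\noindent\textbf{Step 1 (Invariant).} We show by induction that
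\begin{equation}\label{inv}
\|\lambda_i^s\|\le\|m^s\|\quad(i\in\cH),\qquad\|\lambda_i^s-m^s\|\le12\nu\beta r\quad(i\in\cK_0).
\end{equation}
This holds for $s=1$. If it holds for $s$, then $\|y_i^s-m^s\|\le3\beta r$ on $\cK_0$. Hence $(\cH,\cK_0)$ is a candidate of every benign agent, with value $m^{s+1}$. This proves the first inequality for $s+1$.

Now let $(\cH',\cK)$ be any candidate of an agent $i\in\cK_0$. Let $S$ be the component of $i$ in the subgraph induced by $\cH\cap\cH'$. Each $j\in S$ has a benign path to $i$ inside $\cH'$, so $y'_j=y_j^s$. Put $J=S\cap\cK\cap\cK_0$. By Lemma \ref{peel}, both $\cK\setminus J$ and $\cK_0\setminus J$ have size at most $3\varepsilon M$. Both $\cK$ and $\cK_0$ have size at least $(1/2-\varepsilon)M$, so $J$ omits at most a fraction $\nu$ of either set. The mean over $J$ is therefore within $6\nu\beta r$ of the candidate's value, and within $6\nu\beta r$ of $m^{s+1}$. This proves the second inequality.

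\noindent\textbf{Step 2 (Regret).} Let $T'=\lfloor T/M\rfloor$ be the number of complete blocks. Let $z_i^s$ be the average of $P_i^{t*}$ over block $s$, and let $x_i^{s*}$ be $z_i^s$ minus the average demand of that block. Then $\sum_ix_i^{s*}=0$. Let $\bar x^s$ be the mean of $x_i^s$ over $\cK_0$. We use \eqref{inv}, the identity $\sum_{\cK_0}x_i^{s*}=-\sum_{\cU}x_i^{s*}$, and $3|\cU|\le\nu|\cK_0|$. They give
\begin{equation}\label{pair}
\sum_i\langle\lambda_i^s,x_i^{s*}-x_i^s\rangle\le|\cK_0|\big(-\langle m^s,\bar x^s\rangle+\nu r\|m^s\|+2\beta r^2\big).
\end{equation}
By the definition of $y_i^s$,
\begin{equation}\label{move}
\frac{m^{s+1}-m^s}\beta=\bar x^s+\frac1{|\cK_0|}\sum_{i\in\cK_0}\Big(\frac{\lambda_i^s-m^s}\beta-13\nu r\sgn(\lambda_i^s)\Big).
\end{equation}
This vector has norm at most $3r$. For $i\in\cK_0$, we also have $\langle m^s,\sgn(\lambda_i^s)\rangle\ge\|m^s\|-2\|\lambda_i^s-m^s\|\ge\|m^s\|-2\beta r$. Consequently,
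\begin{equation*}
\frac{\|m^{s+1}\|^2-\|m^s\|^2}{2\beta}\le\langle m^s,\bar x^s\rangle-\nu r\|m^s\|+7\beta r^2 .
\end{equation*}
Combining this with \eqref{pair} and summing over the blocks yields
\begin{equation*}
\sum_{s=1}^{T'}\sum_i\langle\lambda_i^s,x_i^{s*}-x_i^s\rangle\le|\cK_0|\Big(9\beta r^2T'-\frac{\|m^{T'+1}\|^2}{2\beta}\Big).
\end{equation*}

The sequence $z^s$ is an average of $M$ subsequences of $P^{t*}$, so its path length is at most $\Pi T^\gamma$. We apply Lemma \ref{ogd} to the blocks and multiply by $M$. Replacing $z_i^s$ by $P_i^{t*}$ within each block changes the total cost by at most $\varphi M\Pi T^\gamma$. The leftover periods contribute $O(1)$. Hence
\begin{equation*}
R^T+\frac{M|\cK_0|}{2\beta}\|m^{T'+1}\|^2\le O(T^{\frac{1+\gamma}2}).
\end{equation*}
As in \eqref{final}, it also follows that $\|m^{T'+1}\|/\beta=O(T^{\frac{3-\gamma}4})$.

\noindent\textbf{Step 3 (Violation).} Summing \eqref{move} gives $\|\sum_s\bar x^s\|\le\|m^{T'+1}\|/\beta+25\nu rT'$. The agents of $\cU$ add at most $r|\cU|/H\le\nu r$ per block. Passing from $P_i^{s+1}$ to $P_i^s$ and including the leftover periods costs $O(1)$. After multiplying by $M$, we obtain $V^T\le26\nu rT+O(T^{\frac{3-\gamma}4})$, and $26\nu=182\varepsilon$.
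\end{IEEEproof}

\noindent\textbf{Supporting Lemma for Theorem \ref{t3}}

\begin{lemma}\label{peel}
Suppose that $b<2h$, that $\varepsilon\le1/100$ and that $\cH$ is admissible. There is a set $\cU\subseteq\cH$ with $|\cU|\le\varepsilon M$ and the following property. Let $\cH'$ be admissible, and let $S$ be a component of the subgraph induced by $\cH\cap\cH'$. Then either $S\subseteq\cU$, or both $|\cH\setminus S|$ and $|\cH'\setminus S|$ are at most $2\varepsilon M$.
\end{lemma}
\begin{IEEEproof}
Put $k=\sigma M$, so that $k/h\le2\varepsilon M$. Every edge from a component $S$ to $\cH\setminus S$ leaves $\cH'$. Hence $h\min\{|S|,|\cH\setminus S|\}\le k$. The same holds with $\cH$ and $\cH'$ exchanged. Call $S$ \emph{small} if $|S|\le k/h$. A component that is not small satisfies the second alternative. It remains to bound the union $\cU$ of all small components, over all admissible $\cH'$.

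For $W\subseteq\cH$, define
\begin{equation*}
\Psi(W)=e(W,\cH\setminus W)-e(W,\cM\setminus\cH).
\end{equation*}
Starting from $W=\emptyset$, we add the small components one at a time. We claim that $\Psi(W)\le(b-h)|W|$ and $|W|\le\varepsilon M$ throughout.

Let the next component $S$ come from $\cH'$. Put $A=S\setminus W$ and $W'=W\cup A$. Every neighbor of $A$ in $\cH\setminus W'$ lies outside $\cH'$, so
\begin{equation*}
e(A,\cH\setminus W')\le b|A| .
\end{equation*}
Every neighbor of $A$ in $\cH'\setminus A$ lies in $W$ or outside $\cH$. Since $|A|\le2\varepsilon M\le|\cH'|/2$, the expansion of $\cH'$ gives
\begin{equation*}
e(A,W)+e(A,\cM\setminus\cH)\ge h|A| .
\end{equation*}
The difference of the two left-hand sides is $\Psi(W')-\Psi(W)$. Therefore $\Psi(W')\le(b-h)|W'|$.

Moreover, $|W'|\le3\varepsilon M\le H/2$, so the admissibility of $\cH$ gives $\Psi(W')\ge h|W'|-k$. The two bounds imply $|W'|\le k/(2h-b)=\varepsilon M$, which completes the induction.
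\end{IEEEproof}

\section{Proof of Proposition \ref{p1}}
\begin{IEEEproof}
We use the plain sign update of \cite{benameur,peng} on the dual variables. Redefine $c=r/h$ and $\Gamma=r+cM$, and take $\alpha=T^{(\gamma-1)/2}$ and $\beta=\alpha\varphi^2/(2r\Gamma)$. Starting from $\lambda_i^1=0$, set
\begin{equation*}
\lambda_i^{t+1}=\lambda_i^t+\beta\Big(x_i^t-c\sum_{j\in\mathcal N_i}\sgn(\lambda_i^t-\check\lambda_{ij}^t)\Big).
\end{equation*}
In \eqref{primal}, use $\lambda_i^t$ clipped to $[-2\varphi,2\varphi]$.

Let $g$ be bounded, nondecreasing and Lipschitz, and let $\psi(y)=\int_0^yg$. Write $g_i^t=g(\lambda_i^t)$. Lemma \ref{cheeger} gives $\sum_ig_i^tx_i^{t*}\le c\TV(g^t)$. In the first-order change of $\sum_i\psi(\lambda_i^t)/\beta$, the edges in $\cE$ contribute $-c\TV(g^t)$, and the Byzantine neighbors contribute at most $c\sigma H\sup|g|$. Summing over $t$, we obtain
\begin{equation}\label{test}
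\sum_{t,i}g_i^t(x_i^{t*}-x_i^t)\le c\sigma HT\sup|g|-\frac1\beta\sum_i\psi(\lambda_i^{T+1})+O(\beta T).
\end{equation}
For the regret, let $g$ be the clipping map. Then $\psi\ge0$, and Lemma \ref{ogd} gives the claim.

For the violation, let $g$ equal $-1$ below $3\varphi$ and $0$ above $4\varphi$, and let it be linear in between. Then $\psi\ge-4\varphi$. Suppose that $\lambda_i^t>3\varphi$. The dual variable starts at zero and moves by at most $\beta\Gamma$ per period. It has therefore exceeded $2\varphi$ in at least $\varphi/(\beta\Gamma)=2r/(\alpha\varphi)$ consecutive periods ending at $t$. In each of them, the allocation decreased by at least $\alpha\varphi$ or reached $\min\Omega_i$. Thus $P_i^{t+1}=\min\Omega_i$, and $x_i^t\le x_i^{t*}$.

It follows that $(1+g_i^t)(x_i^{t*}-x_i^t)\ge0$ for all $i$ and $t$. Since $\sum_ix_i^{t*}=0$, the left-hand side of \eqref{test} is at least $\sum_{t,i}x_i^t$. Hence $\sum_{t,i}x_i^t\le c\sigma HT+O(T^{\frac{1+\gamma}2})$. The same argument with all signs reversed bounds $-\sum_{t,i}x_i^t$. Replacing $x_i^t$ by $P_i^t-D^t$ changes the sum by $O(1)$.
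\end{IEEEproof}

\end{document}
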